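\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\qed}{\hspace{\stretch{1}}$\Box$}
\newenvironment{proof}{\begin{quote}\textbf{Proof:}}{\hfill\qed\end{quote}}
\newenvironment{example}{\begin{ex}\rm}{\hfill\qed\end{ex}}

\newcommand{\ZZ}{{\cal Z}}
\newcommand{\RR}{{\cal R}}
\newcommand{\DD}{{\cal D}}
\newcommand{\JJ}{{\cal J}}
\newcommand{\ibounds}{bounds($\ZZ$)}
\newcommand{\rbounds}{bounds($\RR$)}
\newcommand{\dbounds}{bounds($\DD$)}
\newcommand{\range}[2]{\left[\,#1\,..\,#2\,\right]}

\begin{document}

\title{Counting the Auxiliary Variables Needed\\ for Integer Bounds Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
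Finite domain solvers usually propagate a linear equation to \rbounds{}
consistency, under which a fractional solution may support a bound.
The stronger \ibounds{} consistency asks for integer supports.
The two are known to agree for equations with two variables, or with at most
one non-unit coefficient.
For other equations one can try to close the gap by reformulating with
auxiliary integer variables.
In this paper we determine how many are needed.
For equations on $n \geq 3$ variables with finite initial ranges, and
reformulations whose real solutions form a convex set, the worst-case number
is exactly $n(n-1)$.
The lower bound allows any number of constraints, with any coefficients.
The matching construction has $O(n^3)$ linear inequalities, but no polynomial
bound on its propagation time.
When one reformulation must serve for all domains, $3n^2$ auxiliary variables
suffice. If they must also be affine functions of the original variables,
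some equations with very large coefficients need $(1-o(1))2^{n-1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear equations occur in most finite domain constraint models, and solvers
normally propagate them by tightening the bounds of their variables.
Choi, Harvey, Lee \& Stuckey~\cite{choi} separated the notions of consistency
that such reasoning may achieve.
Under \emph{\ibounds{} consistency} each bound must belong to an integer
solution within the current bounds.
Under \emph{\rbounds{} consistency} a real solution is enough.
For a linear equation the first is NP-complete to check, while the second
takes linear time.
Choi \emph{et al.}\ proved that the two are nevertheless equivalent if the
equation has two variables, or at most one non-unit coefficient.

These conditions concern an equation as it is written.
A modeller can also rewrite it, adding redundant constraints and
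\emph{auxiliary variables}.
Each auxiliary integer variable gives the solver two more bounds to round, and
the rounding can remove values that have only fractional supports.
It is natural to ask how far the equivalence extends in this way, and at what
cost.
NP-hardness does not answer the question, because a few variables can carry
arbitrarily many constraints, and propagation can run for exponentially many
steps.

In this paper we find the cost exactly.
We allow any reformulation whose real solutions form a convex set, which
covers every system of linear equations and inequalities.
For each $n \geq 3$ we exhibit an equation on $n$ variables, with finite
initial ranges, that needs at least $n(n-1)$ auxiliary variables before
\rbounds{} consistency can deliver \ibounds{} consistency.
This holds even if the whole reformulation is propagated as one global
constraint.
We then show that $n(n-1)$ auxiliary variables suffice for every equation with
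finite initial ranges, even if linear inequalities are propagated one at a
time.
Finally, we consider reformulations that do not depend on the initial ranges.
There the worst-case number is still $\Theta(n^2)$, but it is at least
exponential in $n$ if auxiliary variables may only name affine expressions and
the size of the coefficients is unrestricted.

\section{Background}\label{sec:background}

We follow the notation of~\cite{choi}, writing $\ZZ$ for the integers, $\RR$
for the reals, and $\range{l}{u}$ for the set of integers from $l$ to $u$.
A \emph{domain} $D$ assigns a finite nonempty set $D(v)$ of integers to each
variable $v$.
Its least and greatest elements, $\inf_D v$ and $\sup_D v$, are the
\emph{bounds} of $v$.
In a \emph{range domain} each $D(v)$ has the form $\range{l}{u}$.
A valuation $\theta$ is \emph{within the bounds} of $D$ if
$\inf_D v \leq \theta(v) \leq \sup_D v$ for all its variables.
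We identify valuations with vectors, and $\|\cdot\|$ is the maximum norm.

\begin{defn}
A domain $D$ is \emph{\rbounds{} consistent} for a constraint $c$ if, for each
variable $v$ of $c$ and each bound of $v$, some \textbf{real} solution of $c$
within the bounds of $D$ assigns that bound to $v$.
It is \emph{\ibounds{} consistent} if the same holds with \textbf{integer}
solutions.
Such a solution is called a \emph{support} of the bound.
\end{defn}

The equations that we reformulate have the form
$a_1x_1 + \cdots + a_nx_n = a_0$, where all $a_j$ are integers and
$a_1,\ldots,a_n$ are nonzero.

\begin{defn}\label{defn:reform}
Let $c$ be a linear equation on $x_1,\ldots,x_n$, and let $D_0$ be a range
domain for these variables.
A \emph{reformulation} of $c$ on $D_0$ is a constraint $c'$ on
$x_1,\ldots,x_n$ and finitely many \emph{auxiliary} integer variables such that
\begin{itemize}
\item[(a)] the real solutions of $c'$ form a convex set, and
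\item[(b)] an integer point of $D_0$ is a solution of $c$ iff it extends to an
integer solution of $c'$.
\end{itemize}
The reformulation is \emph{exact} if every domain $D$ that is \rbounds{}
consistent for $c'$, and has $D(x_j) \subseteq D_0(x_j)$ for all $j$, is
\ibounds{} consistent for $c$.
It is \emph{affine} if the extensions in (b) can be chosen so that each
auxiliary variable is an affine function of $x_1,\ldots,x_n$.
\end{defn}

Some restriction like (a) is needed, since otherwise we could declare the
integer solutions of $c$ to be its only real solutions.
Convexity excludes disequalities and holes in the initial domains.
It allows any collection of cutting planes, and auxiliary variables that stand
for arbitrary integer functions of a solution.
Continuous auxiliary variables are free, as projecting them out preserves
convexity.
Initial ranges for the auxiliary variables count as part of $c'$.

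Exactness matters even to a solver that branches only on the $x_j$.
Suppose that $D$ violates it, and start \rbounds{} propagation with the bounds
of $D$ for the $x_j$ and the initial ranges for the auxiliary variables.
Every bound of $D$ has a real support within the bounds of $D$, so propagation
never moves past it.
The solver therefore keeps a bound of some $x_j$ that has no integer support.

\begin{example}
The running example of~\cite{choi} is $x_1 = 3x_2 + 5x_3$.
The ranges $\range{2}{7}$, $\range{0}{2}$, $\range{0}{1}$ for $x_1,x_2,x_3$
are \rbounds{} consistent, although neither bound of $x_1$ has an integer
support.
Introduce $w = x_2 + 2x_3$, together with the implied equations
$3w = x_1 + x_3$ and $2x_1 = 5w + x_2$.
The first gives $2 \leq 3w \leq 8$, which rounds to $1 \leq w \leq 2$.
The second then gives $5 \leq 2x_1 \leq 12$, which rounds to
$3 \leq x_1 \leq 6$.
The resulting domain is \ibounds{} consistent for the original equation, with
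supports $(3,1,0)$, $(5,0,1)$ and $(6,2,0)$.
\end{example}

Our lower bounds use the first of the following facts, and our constructions
use the second.

\begin{lemma}\label{lemma:basic}
\begin{itemize}
\item[(a)] Let $F$ be a finite nonempty set of real solutions of a constraint.
If the minimum and maximum of every variable over $F$ are integers, then the
range domain with these bounds is \rbounds{} consistent for the constraint.
\item[(b)] Let $D$ be \rbounds{} consistent for
$\sum_v \gamma_v v \leq \gamma_0$.
Then the inequality holds when one variable is set to either of its bounds,
and every other variable is set to the bound that minimizes its term.
\end{itemize}
\end{lemma}
\begin{proof}
In (a) the points of $F$ are the supports.
In (b), take a support of the chosen bound and move the other variables as
described. This does not increase the left-hand side.
\end{proof}

\section{Necessity of Auxiliary Variables}\label{sec:lower}

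We shall place a cluster of solutions near each of the $2n$ bounds of the
original variables.
A pigeonhole argument shows that an exact reformulation needs $n-1$ auxiliary
variables at each cluster.
An auxiliary variable helps only where it attains its maximum or its minimum,
so it can serve at most two clusters.

For this we need an equation with many small solutions, no two of which agree
in any coordinate.
We use two standard facts.
The lattice of integer vectors orthogonal to a nonzero $a \in \ZZ^n$ has rank
$n-1$ and determinant $\|a\|_2/\gcd(a)$.
A lattice of rank $k$ has a basis whose Euclidean lengths have product at most
$2^{k(k-1)/4}$ times its determinant~\cite{lll}.

\begin{lemma}\label{lemma:lattice}
Let $n \geq 3$ and $C \geq 1$, and let $p_1,\ldots,p_n$ be primes larger than
$8n$.
There are positive integers $a_1,\ldots,a_n$ and a basis $b_1,\ldots,b_{n-1}$
of the lattice $\Lambda = \{ z \in \ZZ^n \mid \sum_j a_jz_j = 0\}$ such that
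\begin{itemize}
\item[(i)] $a_i \leq \frac32 a_j$ for all $i,j$;
\item[(ii)] $p_j$ does not divide $a_j$, for each $j$;
\item[(iii)] if $z \in \Lambda$ has a zero coordinate and
$\|z\| \leq C \sum_\ell \|b_\ell\|$, then $z = 0$.
\end{itemize}
If $C$ and the $p_j$ are polynomial in $n$, the $a_j$ can be taken to have
$O(n^4)$ bits.
\end{lemma}
\begin{proof}
Let $N \geq \max_j p_j$ be an integer, to be fixed later.
Choose the $a_j$ independently and uniformly from $\range{2N+1}{3N}$, so that
(i) holds.
For $1 \leq h \leq N$, each $a_j$ falls in a given residue class modulo $h$
with probability at most $\lceil N/h\rceil/N \leq 2/h$.
Hence (ii) fails with probability less than $1/4$.

Let $z$ be an integer vector with $\gcd(z)=1$ and $\|z\| = h \leq N$, say
$|z_1| = h$.
If $z \in \Lambda$ then $\sum_{j \geq 2} a_jz_j \equiv 0 \pmod h$.
Since $\gcd(h,z_2,\ldots,z_n) = 1$, exactly $h^{n-2}$ residue vectors of
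$(a_2,\ldots,a_n)$ satisfy this congruence.
Given $a_2,\ldots,a_n$, at most one value of $a_1$ puts $z$ in $\Lambda$. Thus
\[
\Pr[z \in \Lambda] \leq h^{n-2}\,(2/h)^{n-1}\,\frac1N = \frac{2^{n-1}}{hN}.
\]

Now fix a set of $r \geq 2$ coordinates and a positive number $L \leq N$.
At most $2r(3h)^{r-1}$ integer vectors of norm $h \geq 1$ vanish outside the
set, and a vector of $\Lambda$ stays in $\Lambda$ when divided by its gcd.
So the probability that $\Lambda$ has a nonzero vector of norm at most $L$
vanishing outside the set is at most
\[
\sum_{1 \leq h \leq L} 2r(3h)^{r-1}\,\frac{2^{n-1}}{hN}
\leq \frac{\gamma L^{r-1}}{N}, \qquad \mbox{where } \gamma = n6^n .
\]
Apply this to the set of all coordinates with $L_1 = (N/(4\gamma))^{1/(n-1)}$,
and to each of the $n$ sets of $n-1$ coordinates with
$L_2 = (N/(4n\gamma))^{1/(n-2)}$.
The failure probabilities, including that of (ii), sum to less than $3/4$.
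We can therefore fix the $a_j$ so that (ii) holds, every nonzero vector of
$\Lambda$ has norm above $L_1$, and every nonzero vector of $\Lambda$ with a
zero coordinate has norm above $L_2$.

The determinant of $\Lambda$ is at most $3N\sqrt n$, so some basis satisfies
$\prod_\ell \|b_\ell\| \leq 2^{n^2} \cdot 3N\sqrt n$.
Each factor exceeds $L_1$. Hence
\[
\sum_\ell \|b_\ell\| \leq \frac{n\,2^{n^2} \cdot 3N\sqrt n}{L_1^{n-2}}
\leq 2^{O(n^2)} N^{1/(n-1)} .
\]
Since $L_2 \geq 2^{-O(n)}N^{1/(n-2)}$, we have $C\sum_\ell\|b_\ell\| \leq L_2$
once $N^{1/((n-1)(n-2))}$ exceeds a threshold of the form $2^{O(n^2)}C$.
This gives (iii) and the bound on the number of bits.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n \geq 3$ there are a linear equation $c$ on $n$ variables and a
range domain $D_0$ such that every exact reformulation of $c$ on $D_0$ has at
least $n(n-1)$ auxiliary variables.
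The coefficients of $c$ and the bounds of $D_0$ have $O(n^4)$ bits.
\end{theorem}
\begin{proof}
\emph{The equation.}
Let $p_1,\ldots,p_n$ be the first $n$ primes above $8n$, and let $p$ be the
largest.
Apply Lemma~\ref{lemma:lattice} with $C = 28p^2$, and put
$R = p\sum_\ell\|b_\ell\|$. Define
\[
c ~\equiv~ \sum_{j=1}^n \Bigl(a_j \prod_{i \neq j} p_i\Bigr) x_j = 0,
\qquad D_0(x_j) = \range{-13Rp_j}{13Rp_j}.
\]
Reducing $c$ modulo $p_j$ and using (ii), we see that $p_j$ divides $x_j$ in
every integer solution.
So the integer solutions in $D_0$ are exactly the points
$(p_1s_1,\ldots,p_ns_n)$ with $s \in \Lambda$ and $\|s\| \leq 13R$.

\emph{The clusters.}
For each $i$, let $h^i$ be the vector whose $i$th coordinate is $1$ and whose
other coordinates all equal $-a_i/\sum_{j \neq i} a_j$.
It lies in the real span of $\Lambda$.
By (i) and $n \geq 3$, those other coordinates have absolute value at most
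$3/4$.
For $\sigma = \pm1$, write $12\sigma R\,h^i = \sum_\ell \mu_\ell b_\ell$ and
define the cluster
\[
Q_{i,\sigma} = \Bigl\{ \sum_\ell (\lfloor \mu_\ell \rfloor + \epsilon_\ell)\, b_\ell
~\Big|~ \epsilon_1,\ldots,\epsilon_{n-1} \in \range{0}{p_i-1} \Bigr\}.
\]
It consists of $p_i^{\,n-1}$ points of $\Lambda$, pairwise incongruent modulo
$p_i\Lambda$, all within distance $R$ of $12\sigma R\,h^i$. Therefore
\begin{equation}\label{eq:cluster}
11R \leq \sigma s_i \leq 13R \quad\mbox{and}\quad |s_j| \leq 10R
\qquad (s \in Q_{i,\sigma},\ j \neq i).
\end{equation}
In particular the $2n$ clusters are disjoint.

\emph{Charging.}
Let $c'$ be a reformulation with $m < n(n-1)$ auxiliary variables.
For each point $s$ of each cluster, fix an integer solution $\theta_s$ of $c'$
that extends $(p_1s_1,\ldots,p_ns_n)$.
For each auxiliary variable $w$, choose one point $s$ maximizing $\theta_s(w)$
and one minimizing it, over the union of the clusters.
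\emph{Charge} $w$ to the clusters containing these two points.
There are at most $2m < 2n(n-1)$ charges, so some cluster $Q = Q_{i,\sigma}$
has at most $n-2$ variables charged to it.

Since $|Q| > p_i^{\,n-2}$, there are distinct $s,s' \in Q$ such that
$\theta_s(w) \equiv \theta_{s'}(w) \pmod{p_i}$ for every $w$ charged to $Q$.
By convexity,
\[
\theta^* = \theta_s + \frac{1}{p_i}\,(\theta_{s'} - \theta_s)
\]
is a real solution of $c'$.

\emph{A \rbounds{} consistent domain.}
Let $T$ consist of the solutions $\theta_z$ for all points $z$ of the clusters
other than $Q$.
We claim that, for every variable $v$, the value $\theta^*(v)$ is an integer
or lies between the minimum and maximum of $v$ over $T$.
\begin{itemize}
\item If $v$ is an auxiliary variable charged to $Q$, it is an integer by the
choice of $s$ and $s'$.
\item If $v$ is any other auxiliary variable, then $\theta_s(v)$ and
$\theta_{s'}(v)$ lie between that minimum and maximum, and so does
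$\theta^*(v)$.
\item If $v = x_j$ with $j \neq i$, the same is true by~(\ref{eq:cluster}),
since $T$ includes the solutions from $Q_{j,1}$ and $Q_{j,-1}$.
\item If $v = x_i$, then $\theta^*(v) = p_is_i + s'_i - s_i$ is an integer.
\end{itemize}
Lemma~\ref{lemma:basic}(a), with $F = T \cup \{\theta^*\}$, now gives a range
domain $D$ that is \rbounds{} consistent for $c'$.
By~(\ref{eq:cluster}), $D(x_j) \subseteq D_0(x_j)$ for all $j$, and
$\theta^*(x_i)$ is a bound of $x_i$ in $D$.

\emph{A bound with no integer support.}
Suppose that this bound has an integer support $(p_1q_1,\ldots,p_nq_n)$ for
$c$. Then $q \in \Lambda$ and $\|q\| \leq 13R$. The vector
\[
z = p_i(s - q) + s' - s
\]
lies in $\Lambda$, has $z_i = 0$, and satisfies
$\|z\| \leq 26pR + 2R \leq C\sum_\ell\|b_\ell\|$.
By (iii) it is zero.
So $s' - s \in p_i\Lambda$, which is impossible for distinct points of $Q$.
Hence $D$ is not \ibounds{} consistent for $c$, and $c'$ is not exact.
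\end{proof}

\section{A Construction for Equivalence}\label{sec:upper}

To match Theorem~\ref{thm:lower}, we give each $x_i$ its own $n-1$ auxiliary
variables.
In a consistent domain their upper bounds will spell out an integer support
for the upper bound of $x_i$, and their lower bounds will do the same for its
lower bound.
In our systems an equation abbreviates two inequalities, and denominators are
understood to be cleared.

\begin{defn}
Let $k,d,g \geq 1$ and $e$ be integers, and put $M = 2gkd+1$ and
$\alpha = \sum_{\ell=1}^k M^{\ell-k}$.
A \emph{counter} on a variable $x$ has $k$ auxiliary variables
$y_2,\ldots,y_k,t$.
Writing $y_1$ for the expression $(x-e)/g$, its constraints are
\begin{gather}
0 \leq y_\ell - My_{\ell-1} \leq d \qquad (2 \leq \ell \leq k),
\label{eq:digits}\\
0 \leq \alpha y_k - t \leq 1/(2g). \label{eq:total}
\end{gather}
The expressions $y_\ell - My_{\ell-1}$ are its \emph{digits}.
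\end{defn}

By the bounds of $y_1$ we mean its values at the bounds of $x$.

\begin{lemma}\label{lemma:counter}
\begin{itemize}
\item[(a)] If real numbers $y_1,\ldots,y_k$ satisfy~(\ref{eq:digits}), then
(\ref{eq:total}) holds with $t = \sum_\ell y_\ell$.
\item[(b)] Let $D$ be \rbounds{} consistent for each inequality of a counter.
Let $(\bar y,\bar t)$ be the vector of all upper bounds of $y_1,\ldots,y_k,t$,
or the vector of all their lower bounds.
Then $\bar t = \sum_\ell \bar y_\ell$ and $\bar y \in \ZZ^k$.
\end{itemize}
\end{lemma}
\begin{proof}
For each $\ell$ we have
\[
M^{\ell-k}y_k - y_\ell = \sum_{j=\ell+1}^k M^{\ell-j}(y_j - My_{j-1}),
\]
which lies between $0$ and $d/(M-1) = 1/(2gk)$. Summing over $\ell$ gives (a).

Each inequality of the counter has two variables, with coefficients of
opposite signs.
By Lemma~\ref{lemma:basic}(b) it holds when both are at their upper bounds,
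and when both are at their lower bounds.
So $(\bar y,\bar t)$ satisfies (\ref{eq:digits}) and~(\ref{eq:total}).
By (a), both $\bar t$ and $\sum_\ell \bar y_\ell$ lie between
$\alpha\bar y_k - 1/(2g)$ and $\alpha \bar y_k$.
Both are integer multiples of $1/g$, so they are equal.
Finally, $\bar y_1 = \bar t - \sum_{\ell \geq 2}\bar y_\ell$ is an integer.
\end{proof}

The next result gives more than exactness.
Consistency is required only for each inequality separately, and the bounds of
the auxiliary variables also receive integer supports.

\begin{theorem}\label{thm:upper}
Given a linear equation $c$ on $n \geq 2$ variables and a range domain $D_0$,
one can compute in polynomial time a system $E$ of $O(n^3)$ linear
inequalities, with at most $n(n-1)$ auxiliary variables, such that
\begin{itemize}
\item[(a)] the conjunction of $E$ is an exact affine reformulation of $c$ on
$D_0$;
\item[(b)] every domain that is \rbounds{} consistent for each inequality of
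$E$ is \ibounds{} consistent for the conjunction of $E$.
\end{itemize}
\end{theorem}
\begin{proof}
If $\gcd(a_1,\ldots,a_n)$ does not divide $a_0$, take the contradictory pair
$x_1 \leq 0$, $x_1 \geq 1$. Otherwise put $k = n-1$.

\emph{The auxiliary variables.}
Fix $i$.
Choose an integer solution $x^\circ$ of $c$ and a basis $b_1,\ldots,b_k$ of
the lattice $\{z \in \ZZ^n \mid \sum_j a_jz_j = 0\}$, such that $b_1$ has
$i$th coordinate $g > 0$ and $b_2,\ldots,b_k$ have $i$th coordinate zero.
A Hermite normal form computation does this in polynomial
time~\cite{kannan-bachem}.
Every real solution of $c$ is uniquely of the form
$x^\circ + \sum_\ell \xi_\ell b_\ell$, and is integral iff $\xi \in \ZZ^k$.
Shift $x^\circ$ by integer multiples of $b_2,\ldots,b_k$, and choose
$d \geq 1$, so that $0 \leq \xi_2,\ldots,\xi_k \leq d$ for all solutions in
$D_0$.
Numbers of polynomial length suffice for this.

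Add a counter on $x_i$ with parameters $k,d,g$ and $e = x^\circ_i$.
At a solution of $c$ we have $y_1 = \xi_1$, and we give the new variables the
\emph{intended values}
\[
y_\ell = My_{\ell-1} + \xi_\ell \quad (2 \leq \ell \leq k),
\qquad t = \sum_\ell y_\ell .
\]
The map $\xi \mapsto y$ is integral and triangular with unit diagonal.
So $y$ is an affine coordinate system on the real solutions of $c$, in which
the integer solutions are exactly $\ZZ^k$.

Doing this for each $i$ creates $n(n-1)$ auxiliary variables.
We regard $x_i$ as belonging to the $i$th counter, so that every variable
belongs to exactly one counter.

\emph{The inequalities.}
Let $y,t$ refer to one counter, and let $v$ be a variable of another.
The intended value of $v$ is an affine function $f_v(y)$.
Take an integer $K$ larger than the absolute value of every coefficient of
$f_v$, and impose the four inequalities
\begin{equation}\label{eq:link}
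\sigma\bigl(v - f_v(y)\bigr) + \tau K\Bigl(t - \sum_\ell y_\ell\Bigr) \leq 0
\qquad (\sigma,\tau = \pm 1).
\end{equation}
Together they say that $v = f_v(y)$ and $t = \sum_\ell y_\ell$.
Let $E$ consist of the bounds of $D_0$, the constraints of the $n$ counters,
and~(\ref{eq:link}) for every counter and every variable outside it.

By~(\ref{eq:link}), every solution of $E$ is a solution of $c$ extended by the
intended values.
Conversely, by Lemma~\ref{lemma:counter}(a), the intended values extend each
integer solution of $c$ in $D_0$ to an integer solution of $E$.
So the conjunction of $E$ is an affine reformulation.
It remains to prove (b), which implies exactness.

\emph{The supports.}
Let $D$ be \rbounds{} consistent for each inequality of $E$.
Then $D(x_j) \subseteq D_0(x_j)$ for all $j$.
Fix a counter, and let $(\bar y,\bar t)$ be its vector of upper bounds.
By Lemma~\ref{lemma:counter}(b), $\bar y$ is the coordinate vector of an
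integer solution of $c$.
Extend this solution by the intended values to an integer valuation $\theta$.
Since $\bar t = \sum_\ell\bar y_\ell$, the valuation $\theta$ assigns every
variable of this counter its upper bound.

Let $v$ be any other variable, and consider~(\ref{eq:link}) with $\tau = 1$.
Every $y_\ell$ has a negative coefficient there.
Apply Lemma~\ref{lemma:basic}(b) with $t$ at its upper bound.
This sets $y = \bar y$, so the term containing $K$ vanishes.
The choice $\sigma = 1$ gives $\inf_D v \leq f_v(\bar y)$, and $\sigma = -1$
gives $f_v(\bar y) \leq \sup_D v$.

As $\theta(v) = f_v(\bar y)$, the valuation $\theta$ is within the bounds of
$D$.
In particular it extends a solution of $c$ in $D_0$, so it satisfies $E$.
It is thus an integer support for all upper bounds of the counter.
The same argument with the vector of lower bounds and $\tau = -1$ supplies a
support for all its lower bounds.
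\end{proof}

For a single linear inequality, \rbounds{}, \ibounds{}, \dbounds{} and domain
consistency coincide~\cite{choi}.
So it does not matter which of them a solver enforces on the members of $E$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} together give the exact count.

\begin{corollary}
Let $\mu(n)$ be the least $m$ such that every linear equation on $n$ variables
has, on every range domain, an exact reformulation with at most $m$ auxiliary
variables. Then $\mu(n) = n(n-1)$ for all $n \geq 3$.
\end{corollary}

The value is unchanged if we require the reformulation to be affine, or of
polynomial size, or to have equivalent \rbounds{} and \ibounds{} consistency
on all its variables.
The equivalence for binary equations in~\cite{choi} says that $\mu(2) = 0$, so
the formula does not extend to $n = 2$.

Theorem~\ref{thm:upper} does not give a fast algorithm for \ibounds{}
consistency.
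Propagating $E$ to a fixpoint decides SUBSET SUM, so it cannot always finish
in polynomial time unless P${}={}$NP.

\section{Reformulations for All Domains}\label{sec:all}

The equivalences of~\cite{choi} hold for all domains at once, whereas the
coefficients in Theorem~\ref{thm:upper} depend on $D_0$.
Can this dependence be removed?
We speak of a reformulation \emph{on all domains} when
Definition~\ref{defn:reform} holds with each $D_0(x_j)$ replaced by $\ZZ$.
For affine reformulations the cost of this change is exponential.

\begin{theorem}\label{thm:affine}
For every $n \geq 3$ there is a linear equation on $n$ variables, with
coefficients of $2^{O(n)}$ bits, such that every exact affine reformulation of
it on all domains has at least
\[
\sum_{n/2 < r < n}\binom{n}{r} = (1-o(1))\,2^{n-1}
\]
auxiliary variables.
\end{theorem}
\begin{proof}
Let $\JJ$ be the family of sets $J \subseteq \{1,\ldots,n\}$ with
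$n/2 < |J| < n$.
Index the first $|\JJ|$ primes as $p_J$, for $J \in \JJ$.
Put $a_j = \prod_{J \ni j} p_J$ and $c \equiv \sum_j a_jx_j = 0$.

Let $c'$ be an affine reformulation with fewer than $|\JJ|$ auxiliary
variables.
The integer solutions of $c$ form a direct summand of $\ZZ^n$.
Hence the function giving an auxiliary variable can be written as
$\omega_0 + \omega\cdot x$, with $\omega_0 \in \ZZ$ and $\omega \in \ZZ^n$.
Every real solution of $c$ is a convex combination of integer solutions, so
these functions extend it to a real solution of $c'$.

For each $\omega$, there is at most one $\lambda$ such that
$\omega_j = \lambda a_j$ for more than $n/2$ indices $j$.
If there is one, call the set of all these indices $J(\omega)$.
Choose $J \in \JJ$ that is not $J(\omega)$ for any auxiliary variable, and
choose $i \notin J$.
Let $\pi$ be the product of all our primes other than $p_J$.
Let $x^*$ be a real solution of $c$ with $x^*_i = \pi$ and $x^*_j = 0$ for
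$j \notin J \cup \{i\}$.
Let $V$ be the space of real solutions that vanish outside $J$.

Every variable that is constant on $V$ is an integer at $x^*$.
For an original variable this is clear, since $|J| \geq 2$ implies that no
$x_j$ with $j \in J$ is constant on $V$.
If an auxiliary variable is constant on $V$, then there is a $\lambda$ with
$\omega_j = \lambda a_j$ for all $j \in J$.
As $J(\omega) \neq J$, we also have $\omega_{j'} = \lambda a_{j'}$ for some
$j' \notin J$.
Now $a_{j'}$ divides $\pi$, so $\lambda\pi$ is an integer. Hence so is
\[
\omega\cdot x^* = (\omega - \lambda a)\cdot x^* = (\omega_i - \lambda a_i)\,\pi .
\]

Let $T$ consist of the vectors $\pm\rho z$, where $z$ runs over a basis of $V$
made of integer vectors.
For a large enough integer $\rho$, every variable that is not constant on $V$
has its value at $x^*$ between its minimum and maximum over $T$.
Lemma~\ref{lemma:basic}(a), applied to the extensions of $T \cup \{x^*\}$,
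gives a domain $D$ that is \rbounds{} consistent for $c'$.

We have $D(x_i) = \range{0}{\pi}$, and $D(x_j) = \{0\}$ for
$j \notin J\cup\{i\}$.
The prime $p_J$ divides $a_j$ for every $j \in J$, but does not divide
$a_i\pi$.
So the upper bound of $x_i$ has no integer support, and $c'$ is not exact.
\end{proof}

Auxiliary variables that are not affine bring the count back to quadratic.
The idea is to let a counter range over the remainders of the variables, which
are bounded whatever the domain.
Once the remainders are fixed, the quotients satisfy an equation with unit
coefficients, and for such equations real reasoning is enough.

\begin{theorem}\label{thm:all}
Every linear equation $c$ on $n$ variables has an exact reformulation on all
domains by linear inequalities, with $3n^2$ auxiliary variables.
Any domain that is \rbounds{} consistent for each of these inequalities
separately is \ibounds{} consistent for $c$.
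\end{theorem}
\begin{proof}
By negating variables we may assume that $a_1,\ldots,a_n > 0$.
Put $\Delta = a_1\cdots a_n$ and $\Delta_j = \Delta/a_j$.
For each $i$ we add the following system, with $3n$ new variables.

Take a counter on $x_i$ with $k = n$, $d = \Delta$, $g = 1$ and $e = 0$, so
that $y_1 = x_i$.
Name its $n-1$ digits $r_j$, for $j \neq i$. Define the affine expressions
\[
q_j = \frac{x_j - r_j}{\Delta_j} \quad (j \neq i), \qquad
q_i = \frac{a_iy_1 + \sum_{j \neq i}a_jr_j - a_0}{\Delta}.
\]
Then $c$ is equivalent to $\sum_j q_j = 0$.
Let $K$ be an integer larger than the absolute value of the coefficient of
every $y_\ell$ in every $q_j$.
Add variables $w_j^+,w_j^-$ for $1 \leq j \leq n$, with the equations
\begin{gather}
w_j^{\pm} = K\sum_\ell y_\ell \pm q_j, \label{eq:w}\\
2Kt = w_j^+ + w_j^-, \qquad nKt = \sum_j w_j^+, \qquad nKt = \sum_j w_j^- .
\label{eq:sums}
\end{gather}
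These imply $t = \sum_\ell y_\ell$ and $\sum_j q_j = 0$, and hence $c$.
Conversely, given an integer solution of $c$, choose the $y_\ell$ so that
$r_j = x_j \bmod \Delta_j$, and put $t = \sum_\ell y_\ell$.
Then $q_j$ is an integer for $j \neq i$, and so is
$q_i = -\sum_{j\neq i}q_j$.
Defining $w_j^\pm$ by~(\ref{eq:w}) completes an integer solution of the
system. So we have a reformulation.

Let $D$ be \rbounds{} consistent for each inequality.
Let $(\bar y,\bar t)$ be the upper bounds of the counter on $x_i$, so that
$\bar t = \sum_\ell \bar y_\ell$ by Lemma~\ref{lemma:counter}(b).
Let $\bar r_j$ and $\bar q_i$ be the values of $r_j$ and $q_i$ at $\bar y$, and
define the integers
\[
L_j = K\bar t - {\textstyle\sup_D}\, w_j^-, \qquad
U_j = {\textstyle\sup_D}\, w_j^+ - K\bar t .
\]
The right-hand side of~(\ref{eq:w}) increases with each $y_\ell$.
So Lemma~\ref{lemma:basic}(b), with $w_j^\pm$ at its upper bound, gives
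$\bar q_i \leq L_i$ and $U_i \leq \bar q_i$, and for $j \neq i$,
\[
{\textstyle\inf_D}\, x_j \leq \Delta_jL_j + \bar r_j, \qquad
\Delta_jU_j + \bar r_j \leq {\textstyle\sup_D}\, x_j .
\]
Applied to~(\ref{eq:sums}) with $t$ at its upper bound, it gives
$L_j \leq U_j$ for all $j$, and $\sum_j L_j \leq 0 \leq \sum_j U_j$.

Hence there are integers $z_j \in \range{L_j}{U_j}$ with $\sum_j z_j = 0$, and
necessarily $z_i = \bar q_i$.
Set $x_i = \bar y_1$, and $x_j = \Delta_jz_j + \bar r_j$ for $j \neq i$.
This integer point is within the bounds of $D$, and
$\sum_j a_jx_j - a_0 = \Delta\sum_j z_j = 0$.
It supports the upper bound of $x_i$.

For the lower bound, let $(\bar y,\bar t)$ be the lower bounds of the counter,
and put $L_j = \inf_D w_j^+ - K\bar t$ and $U_j = K\bar t - \inf_D w_j^-$.
Lemma~\ref{lemma:basic}(b), now with $w_j^\pm$ and $t$ at their lower bounds,
gives the same inequalities, and we conclude as before.
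\end{proof}

Theorem~\ref{thm:lower} also applies to reformulations on all domains, so here
the worst-case count lies between $n(n-1)$ and $3n^2$ for $n \geq 3$.
Unlike Theorem~\ref{thm:upper}, Theorem~\ref{thm:all} makes no claim about
supports for the bounds of the auxiliary variables.

\section{Related Work}\label{sec:related}

Besides the equivalences of Choi \emph{et al.}~\cite{choi}, conditions under
which bounds reasoning matches domain reasoning are given by Schulte \&
Stuckey~\cite{schulte-stuckey} and by Bessiere, Petit \&
Zanuttini~\cite{bpz}.
Harvey \& Stuckey~\cite{harvey-stuckey} study how rewriting linear constraints
changes their propagation.
Bessiere, Paparrizou \& Stergiou~\cite{bps} use reformulation to strengthen
bounds propagation on combinations of linear constraints.
We know of no earlier lower bound on the number of auxiliary variables needed
to reach \ibounds{} consistency.

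Bessiere \emph{et al.}~\cite{bknw} derive lower bounds on the size of
decompositions from monotone circuit complexity.
Their results concern clauses and explicitly listed domains.
Theorem~\ref{thm:lower} counts only variables, and places no limit on their
ranges or on the number of constraints.

The pigeonhole step in Theorem~\ref{thm:lower} is a version, modulo a prime, of
the classical parity argument for midpoints of lattice points.
Lubin, Zadik \& Vielma~\cite[Lemma~2]{lzv} use that argument to bound the
number of integer variables in a convex representation of a set.
Our solution sets can be represented with no auxiliary variables at all, so
their bound does not apply.
The charging argument is what turns the pigeonhole step into a statement about
propagation, and makes the requirements of different bounds add up.

Bordeaux \emph{et al.}~\cite{bknv} prove that deciding whether bounds
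propagation on linear inequalities has a nonempty fixpoint is NP-complete.
Their proof contains the observation on two-variable inequalities that we use
in Lemma~\ref{lemma:counter}(b).
Rewriting an equation in the coordinates of a lattice basis is the approach of
Aardal, Hurkens \& Lenstra~\cite{ahl}.
Our counters follow the lexicographic enumeration behind finite cutting plane
methods, such as those of Orlin~\cite{orlin} and Conforti
\emph{et al.}~\cite{conforti}, and behind the constant-space refutations of
Galesi, Pudl\'ak \& Thapen~\cite{gpt}.
Those methods generate new inequalities as they proceed, whereas a
reformulation must fix all of them in advance.

Cook \emph{et al.}~\cite{cgst} show that, for a fixed integer matrix, one
finite set of normals describes the integer hulls for all right-hand sides.
Bogart, Raymond \& Thomas~\cite{brt} study how to generate such sets.
Theorem~\ref{thm:affine} is a lower bound for a related task, in which only
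the bounds of the integer hull have to be recovered.

\section{Conclusion}\label{sec:concl}

We have shown that obtaining \ibounds{} consistency from \rbounds{} consistency
by a convex reformulation takes exactly $n(n-1)$ auxiliary variables in the
worst case, for a linear equation on $n \geq 3$ variables with finite initial
ranges.
Without initial ranges the count remains quadratic, provided that the
auxiliary variables need not be affine.

Three questions remain open.
Our hard equations have large coefficients and ranges, and we do not know the
count for small ones.
For reformulations on all domains, a factor of about three separates our
bounds.
Finally, the coefficients in Theorem~\ref{thm:affine} have exponentially many
bits, and we do not know whether a similar bound holds for coefficients of
polynomial length.

\end{document}
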